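# Random Reshuffling with Correlated Compression Seeds: The Exact Exponent Is $d/(d-1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Reshuffling (RR) has mean squared error $O(T^{-2})$ after $T$ epochs, but its direct combination with unbiased gradient compression, Q-RR, is only known to achieve order $T^{-1}$ in general. Sadiev et al. recovered the fast rate by storing $n$ shift vectors on every worker. In their analysis, compressors are drawn independently. We ask how much of the loss can be undone without shifts, by correlating the random seeds of the compressors. For coordinate masks, all of it can. We answer the question for a general class of nonlinear compressors in dimension $d\ge3$, which contains quantizers based on a random rotation. Every compressor in the class has a data-independent seed schedule with error $O(T^{-d/(d-1)})$. This exponent is optimal: for the compressor that rotates the gradient and sends its signs, no joint law of the seeds across epochs, samples and workers does better. The lower bound is explicit in $d$ and has an analogue for multi-bit quantizers. Over horizons $T\le e^{cd}$, correlation improves their compression error by at most a factor of order $\sqrt{\log(dT)}$.

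## 1 Introduction

Consider $M$ workers, each holding $n$ losses, that cooperate through a server to solve

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1{Mn}\sum_{m=1}^M\sum_{i=1}^n f_m^i(x)\Big].$$

Two standard ways to save communication are to compress the gradients and to visit the data in a fresh random order in every epoch [11]. Sadiev et al. [1] studied their combination. With stepsize $\gamma$, their bound for Q-RR has a residual term of order $\gamma$, as for compressed SGD. Their method DIANA-RR compresses differences between gradients and learned shifts, and its residual is of order $\gamma^2$. The price is one stored vector per sample.

### 1.1 Compression noise: from independent to correlated seeds

Write a randomized compressor as $Q(v;\xi)$, where the *seed* $\xi$ has law $\mathcal P$. In epoch $t$, worker $m$ draws an independent uniform permutation $(\pi_{t,m}^0,\dots,\pi_{t,m}^{n-1})$ of $[n]$, and Q-RR performs the $n$ rounds

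$$x_t^{j+1}=x_t^j-\frac{\gamma_t}{M}\sum_{m=1}^M Q\big(\nabla f_m^{i_m}(x_t^j);\,\xi_{t,m}^{i_m}\big),\qquad i_m=\pi_{t,m}^j, \tag{1}$$

with $x_t^0=x_t$ and $x_{t+1}=x_t^n$.

**Definition 1.** A *schedule* is a joint law of the seeds $\xi_{t,m}^i$ and the permutations under which each seed has law $\mathcal P$. It may depend on the compressor, the stepsizes and the problem constants, but not on the losses.

A schedule changes neither the message format nor the server update, and workers keep no information about past gradients. RR itself works by replacing independent sample indices with dependent ones. It is therefore natural to ask: *can a good schedule do the job of the shift vectors?*

### 1.2 Contributions

Throughout, $d\ge3$ and $\alpha=1/(d-1)$.

⋄ **Correlation always beats $1/T$.** For every compressor satisfying Assumption 1 below, we construct a schedule with residual $O(\gamma^{1+\alpha})$, and error $O(T^{-1-\alpha})$ under decreasing stepsizes. The compressor may be discontinuous, and the seed space may have any dimension.

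⋄ **The exponent is exact.** For the rotated sign compressor, we prove matching lower bounds for all schedules. The bounds agree in $T$, $M$, $n$ and the gradient noise level, with no logarithmic gap. So no schedule can replace the shifts of DIANA-RR for this compressor.

⋄ **In high dimension the gain is negligible.** For rotated scalar quantizers with any fixed number of bits and a fixed scale, the error remains $\Omega\big(1/(T\sqrt{\log(dT)})\big)$ over exponentially long horizons.

### 1.3 Related work

The closest work is that of Yang et al. [2]. They traverse pairs of samples and coordinate masks without replacement and obtain the rate $T^{-2}$. They also prove a lower bound of order $1/T$ for independent masks and projections. Their compressors are linear, and finitely many of them sum to a multiple of the identity. Neither property holds for the quantizers studied here.

Markovian sparsifiers [3] correlate masks over time, but their guarantees are weaker than those for independent masks. Permutation compressors [4] and correlated quantizers [5] cancel errors across workers within one round. Low-discrepancy dither has been analysed for scalar rounding with constant input [6]. Laruelle and Pagès [7] prove convergence of stochastic approximation with low-discrepancy inputs under a pathwise Lyapunov condition or a multiplicative noise structure. We know of no earlier rate better than $1/T$ for Q-RR with rotation-based quantizers [8, 9, 10], and of no lower bound for it that covers all schedules.

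Our proofs borrow from discrepancy theory. Repeatedly halving a large independent sample is the idea of kernel thinning [13] and of Bansal and Jiang [14]. We halve with the Gram–Schmidt walk [15, 16] and use chaining in the spirit of Matoušek [17]. Comparing SGD with a gradient step over a long window follows Lu, Meng and De Sa [12]; the additional difficulty here is that the updates are discontinuous in the iterate. The geometric obstruction is related to the approximation of a ball by zonotopes [18], and our power series argument adapts the proof by Bilyk and Brauchart [19] of Beck's bound for spherical caps.

## 2 Algorithms and Convergence Theory

Define the oscillation of a compressor by

$$\operatorname{osc}(v,r;\xi)=\sup_{\|v'-v\|\le r}\|Q(v';\xi)-Q(v;\xi)\|.$$

**Assumption 1.** The map $Q$ is measurable, $Q(sv;\xi)=sQ(v;\xi)$ for $s\ge0$, and $\mathbb E\,Q(v;\xi)=v$. There are constants $\Lambda\ge B\ge1$ such that $\|Q(v;\xi)\|\le B\|v\|$ and, for all $r\ge0$:

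- (a) $\mathbb E_\xi\operatorname{osc}(\theta,r;\xi)\le\Lambda r$ for every unit vector $\theta$;
- (b) $\mathbb E_\theta\operatorname{osc}(\theta,r;\xi)\le\Lambda r$ for every seed $\xi$, where $\theta$ is uniform on the unit sphere.

Thus jumps are allowed, provided that a small perturbation rarely crosses one.

**Assumption 2.** Each $f_m^i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $x_\star$.

We write

$$\kappa=L/\mu,\qquad \Delta_0=f(x_0)-f(x_\star),\qquad G(x)^2=\frac1{Mn}\sum_{m,i}\|\nabla f_m^i(x)\|^2,\qquad G_\star=G(x_\star).$$

In the notation of [1], $G_\star^2=\zeta_\star^2+\sigma_\star^2$. The residuals $O(\gamma)$ for Q-RR and $O(\gamma^2)$ for DIANA-RR are proved under Assumption 2 in the appendices of [1].

Our main examples use a Haar-distributed orthogonal matrix $R$ as the seed.

**Proposition 1.** Let $\mathcal C:S^{d-1}\to\mathbb R^d$ be bounded, measurable, and Lipschitz on each open cell of a finite arrangement of affine hyperplanes. Suppose $\mathbb E_\theta\langle\mathcal C(\theta),\theta\rangle=1$. Then $Q(v;R)=\|v\|R^\top\mathcal C(Rv/\|v\|)$ satisfies Assumption 1.

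This covers suitably normalized nearest-neighbour quantization with a finite codebook. It also covers the unbiased version of DRIVE [8], where $\mathcal C(\theta)=\operatorname{sign}(\theta)/\|\theta\|_1$.

For the lower bounds we use *rotated scalar quantizers*. Let $\psi$ be a nonconstant, nondecreasing step function with finitely many jumps, odd away from its jumps. With $r_1,\dots,r_d$ the rows of $R$, put

$$Q_\psi(v;R)=\frac{\lambda_\psi\|v\|}{\sqrt d}\sum_{a=1}^d\psi\Big(\frac{\sqrt d\,\langle v,r_a\rangle}{\|v\|}\Big)r_a,\qquad \lambda_\psi^{-1}=\mathbb E\big[\sqrt d\,\theta_1\,\psi(\sqrt d\,\theta_1)\big],$$

whenever the last expectation is positive. This is the rotate-and-quantize step of [8, 9, 10], with a fixed scale that makes it unbiased. We take $B=\lambda_\psi\|\psi\|_\infty$. For $\psi=\operatorname{sign}$ we have $1\le B\le\sqrt{\pi/2}$.

### 2.1 Algorithm Balanced Q-RR

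The algorithm uses a randomized procedure HALVE, constructed in Lemma 1. It splits a list of seeds into two equal lists on which the sums of $Q(v;\cdot)$ nearly agree, for any given $v$. It does not use the data.

> **Algorithm 1: one window of Balanced Q-RR.**
> Input: a power of two $W$. Set $\tau=1/(27\Lambda L)$ and $\gamma=\tau/(nW)$.
>
> 1. Independently for each pair $(m,i)$:
>    - draw $W^2$ independent seeds from $\mathcal P$;
>    - apply HALVE and keep the first half, until $W$ seeds remain;
>    - apply HALVE recursively to both halves, until only single seeds remain;
>    - read the leaves from left to right as $\xi_{0,m}^i,\dots,\xi_{W-1,m}^i$.
> 2. Run $W$ epochs of (1) with these seeds, stepsize $\gamma$, and permutations independent of the seeds.

Successive windows use fresh randomness. In this subsection, $C$ and $C_1$ depend only on $d,B,\Lambda$. Put

$$\rho_W=\frac{C_1}{Mn\,W^{1+\alpha}},$$

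where $C_1$ is the constant from Lemma 3.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\rho_W\le1/(8\kappa)$. Run Algorithm 1 repeatedly. Then each seed has law $\mathcal P$, and every iterate $x$ of window $k=0,1,\dots$ satisfies

$$\mathbb E\|x-x_\star\|^2\le\frac7\mu\Big(1-\frac{\tau\mu}4\Big)^k\Delta_0+\frac{32\rho_WG_\star^2}{\mu^2}.$$

The last term is at most $C(nL\gamma)^{1+\alpha}G_\star^2/(Mn\mu^2)$.

All proofs are in the appendices. Letting the windows grow gives a guarantee at all times.

**Corollary 1.** Let $W_0$ be the least power of two with $\rho_{W_0}\le1/(8\kappa)$. Put $A=\lceil12/(\tau\mu)\rceil$ and $T_0=AW_0$. For $\ell=0,1,\dots$, run $A$ windows of length $2^\ell W_0$. Then, for all $T\ge1$ and $0\le j\le n$,

$$\mathbb E\|x_T^j-x_\star\|^2\le C\Big(\frac{T_0}T\Big)^4\frac{\Delta_0}\mu+\frac{C\kappa^{1+\alpha}G_\star^2}{Mn\mu^2\,T^{1+\alpha}}.$$

For a fixed problem, squared error $\varepsilon$ therefore takes $O(\varepsilon^{-1+1/d})$ rounds, compared with $\widetilde O(\varepsilon^{-1})$ for Q-RR in [1].

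### 2.2 Lower bounds for all schedules

Fix $G,D>0$, and suppose $Mn\ge4$ and $L\ge4\mu$. For a schedule and a deterministic nonincreasing sequence of positive stepsizes, define

$$\operatorname{Err}_t=\sup\ \max_{0\le j\le n}\mathbb E\|x_t^j-x_\star\|^2.$$

The supremum is over problems satisfying Assumption 2 with $G_\star\le G$ and $\|x_0-x_\star\|\le D$. We use the condition

$$\gamma_T\ge\frac1{4Bn\mu T}. \tag{2}$$

As parts 2 and 3 below reflect, smaller stepsizes are too slow even on noiseless problems.

**Theorem 2.** Let $Q=Q_{\operatorname{sign}}$. There is an absolute constant $c>0$ such that the following hold for every schedule.

1. If $T\ge2$ satisfies (2), then
$$\max_{T/2\le t\le T}\operatorname{Err}_t\ge\frac{c\,G^2}{Mn\mu^2\,T^{1+\alpha}\sqrt{\min\{d,\log(dT)\}}}.$$
2. If the stepsize is constant and (2) fails, then $\operatorname{Err}_T\ge D^2/4$.
3. For every nonincreasing stepsize sequence,
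$$\limsup_{T\to\infty}T^{1+\alpha}\operatorname{Err}_T\ge\frac{c\,G^2}{\sqrt d\,Mn\mu^2}.$$
4. For every constant stepsize $\gamma\le1/(Bn\mu)$,
$$\limsup_{t\to\infty}\operatorname{Err}_t\ge\frac{c\,(n\mu\gamma)^{1+\alpha}G^2}{\sqrt d\,Mn\mu^2}.$$

Parts 3 and 4 match Corollary 1 and Theorem 1 up to a factor $C_d\kappa^{1+\alpha}$. In terms of the exponent, the rotated sign compressor is thus a worst case for Assumption 1.

If $T\le2^d$, then $T^\alpha\le3$, so part 1 is essentially a $1/T$ bound. This conclusion persists with more bits.

**Theorem 3.** For each $\psi$ there are $c,d_0>0$, depending only on $\psi$, with the following property. If $d\ge d_0$, $2\le T\le e^{cd}$ and (2) holds, then every schedule for $Q_\psi$ satisfies

$$\max_{T/2\le t\le T}\operatorname{Err}_t\ge\frac{c\,G^2}{Mn\mu^2\,T\sqrt{\log(dT)}}.$$

Up to logarithms and the compressor's variance constant, this is the compression term that [1] obtains with independent seeds.

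For blockwise compression, it is the block size that sets the exponent.

**Corollary 2.** Let $k\ge3$ divide $d$, and apply $Q_{\operatorname{sign}}$ separately to blocks of $k$ coordinates, each with its own norm and rotation. The optimal rate, in the sense of Corollary 1 and Theorem 2(3), is $\Theta(T^{-k/(k-1)})$.

### 2.3 Scope

The constant in Theorem 1 grows exponentially with $d$. Algorithm 1 serves to identify the exponent, and we report no experiments. Particular compressors, such as masks, admit faster rates.

The lower bounds concern iteration (1) without iterate averaging, and the fixed-scale quantizers $Q_\psi$. They do not cover the data-dependent scales of DRIVE and EDEN. Their hard instances contain linear losses, which Assumption 2 permits.

## Appendix A. Missing Proofs for Balanced Q-RR

Here $C$ depends only on $d,B,\Lambda$, and $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. For a list $X$ of seeds, $\sum_X\varphi$ is the sum of $\varphi$ over the list. We write $\mathcal P\varphi=\int\varphi\,d\mathcal P$.

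### A.1 Proof of Proposition 1

The vector $\mathbb E\,Q(\theta;R)$ is invariant under orthogonal maps fixing $\theta$, so it is a multiple of $\theta$. The normalization makes the multiple equal to one. Homogeneity and boundedness are immediate.

For $r>1/2$ we have $\operatorname{osc}(\theta,r;R)\le B(2+r)\le5Br$. Let $r\le1/2$. If $\|v-\theta\|\le r$, then $\|v/\|v\|-\theta\|\le2r$. Hence, when $R\theta$ is farther than $2r$ from all the hyperplanes, the oscillation is $O(r)$. Otherwise it is at most $3B$.

The point $R\theta$ is uniform on the sphere whether we randomize $R$ or $\theta$. Its one-dimensional marginals have bounded density since $d\ge3$. So the second case has probability $O(r)$, which proves (a) and (b). ∎

### A.2 The halving procedure

We use the following result.

**Gram–Schmidt walk** ([15], with the constant from [16]). Given vectors $b_1,\dots,b_N$ of Euclidean norm at most one, the walk returns random signs $z_1,\dots,z_N$ such that, for every vector $w$,

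$$\mathbb E\exp\Big\langle\sum_iz_ib_i,\,w\Big\rangle\le\exp(\|w\|^2/2).$$

Multiplying all signs by one independent fair sign makes their law symmetric and preserves this inequality.

**Lemma 1.** There is a procedure HALVE that splits any list $X$ of $2N$ seeds into an exchangeable pair $(X',X'')$ of lists of size $N$, with the following properties. Put $\partial\varphi=\sum_{X'}\varphi-\frac12\sum_X\varphi$.

1. For every real function $\varphi$, $\ \mathbb E\,e^{\partial\varphi}\le\exp\big(\frac12\sum_X\varphi^2\big)$.
2. Let $\varphi$ be a coordinate of $Q(\theta;\cdot)$, where $\|\theta\|=1$. There is a function $\chi$, depending only on $\varphi$ and $N$, with $|\chi|\le2B$ and $\mathcal P\chi^2\le CN^{-\alpha}$, such that for all real $\lambda$,
$$\mathbb E\,e^{\lambda\partial\varphi}\le\exp\Big(\lambda^2\Big(CN^{1-\alpha}+\frac12\sum_X\chi^2\Big)\Big).$$

*Proof.* Let $\mathcal N_k$ be a maximal $2^{-k}$-separated subset of the sphere. For $k\ge1$ and $\eta\in\mathcal N_k$, choose $\eta^-\in\mathcal N_{k-1}$ within distance $2^{1-k}$, and set

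$$D_k(\eta;\xi)=Q(\eta;\xi)-Q(\eta^-;\xi).$$

For $\eta\in\mathcal N_0$, set $D_0(\eta;\xi)=Q(\eta;\xi)$.

The open caps of radius $2^{-k-1}$ around the points of $\mathcal N_k$ are disjoint, and each has measure at least $2^{-k(d-1)}/C$. For $k\ge1$ and $\theta$ in the cap around $\eta$,

$$\|D_k(\eta;\xi)\|\le2\operatorname{osc}(\theta,3\cdot2^{-k};\xi).$$

Also $\|D_k\|\le2B$. Integrating over the caps and using Assumption 1(b) gives

$$\sum_{\eta\in\mathcal N_k}\|D_k(\eta;\xi)\|^2\le C\,2^{k(d-2)}\qquad\text{for every }\xi.$$

The same bound is immediate for $k=0$.

Let $K=\lceil\alpha\log_2N\rceil$, and define the feature vector

$$\Phi(\xi)=c_0\Big(2^{-k(d-2)/2}\,2^{-(K-k)/4}\,D_k(\eta;\xi)\Big)_{0\le k\le K,\ \eta\in\mathcal N_k}.$$

For a small enough $c_0=c_0(d,B,\Lambda)$ we have $\|\Phi(\xi)\|\le1$ for all $\xi$.

Write $X=(\xi_1,\dots,\xi_{2N})$, and let $e_i$ be the coordinate vectors of $\mathbb R^N$. Apply the symmetrized walk to

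$$b_i=\frac1{\sqrt2}\Big(e_i,\ \frac{\Phi(\xi_{2i-1})-\Phi(\xi_{2i})}2\Big).$$

Put $\xi_{2i-1}$ in $X'$ if $z_i=1$, and put $\xi_{2i}$ in $X'$ otherwise. The remaining seeds form $X''$.

Suppose $\varphi=\langle\beta,\Phi\rangle+\chi$ for some vector $\beta$ and function $\chi$. With $a_i=(\chi(\xi_{2i-1})-\chi(\xi_{2i}))/2$, we have $\partial\varphi=\langle\sum_iz_ib_i,\sqrt2\,(a,\beta)\rangle$. Therefore

$$\mathbb E\,e^{\lambda\partial\varphi}\le\exp\Big(\lambda^2\Big(\|\beta\|^2+\frac12\sum_X\chi^2\Big)\Big).$$

Taking $\beta=0$ proves part 1.

For part 2, choose $\eta_K\in\mathcal N_K$ within $2^{-K}$ of $\theta$, and put $\eta_{k-1}=\eta_k^-$. Then $Q(\eta_K;\xi)=\sum_{k\le K}D_k(\eta_k;\xi)$. Each coordinate of this vector equals $\langle\beta,\Phi(\xi)\rangle$ for some $\beta$ with

$$\|\beta\|^2\le C\sum_{k\le K}2^{k(d-2)}2^{(K-k)/2}\le C\,2^{K(d-2)}\le CN^{1-\alpha}.$$

The middle inequality uses $d\ge3$. Let $\chi$ be the corresponding coordinate of $Q(\theta;\cdot)-Q(\eta_K;\cdot)$. Then $|\chi|\le2B$, and Assumption 1(a) gives $\mathcal P\chi^2\le2B\Lambda2^{-K}\le CN^{-\alpha}$. ∎

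Call any list arising in step 1 of Algorithm 1 a *node*. The initial list of $W^2$ seeds is the *root*.

**Lemma 2.** Every leaf has law $\mathcal P$. For a node $X$ of size $N$:

1. If $0\le\varphi\le1$, then $\mathbb E\exp\big(\frac14\sum_X\varphi\big)\le\exp(N\,\mathcal P\varphi)$.
2. If $N\le W$, then for every fixed $v$,
$$\Big\|\sum_{\xi\in X}(Q(v;\xi)-v)\Big\|_{L^8}\le CN^{(1-\alpha)/2}\|v\|.$$

*Proof.* By exchangeability, the conditional mean of a sum over a child is half the sum over its parent. This proves the statement about leaves.

Let $X=X_0\subset X_1\subset\dots\subset X_J$ be the chain from $X$ to the root, so $|X_l|=2^lN$. For $0\le\varphi\le1$, Lemma 1(1) gives

$$\mathbb E\Big[e^{\lambda\sum_{X_l}\varphi}\,\Big|\,X_{l+1}\Big]\le e^{\frac12\lambda(1+\lambda)\sum_{X_{l+1}}\varphi}.$$

Set $\lambda_0=1/4$ and $\lambda_{l+1}=\lambda_l(1+\lambda_l)/2$. Then $\lambda_{l+1}\le\frac58\lambda_l$, so $\sum_l\lambda_l\le2/3$ and

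$$\lambda_J\le2^{-J}\lambda_0e^{2/3}\le2^{-J-1}.$$

The root is an independent sample, and $e^s\le1+2s$ on $[0,1]$. Thus

$$\mathbb E\,e^{\lambda_0\sum_X\varphi}\le\mathbb E\,e^{\lambda_J\sum_{X_J}\varphi}\le e^{2\lambda_J2^JN\mathcal P\varphi}\le e^{N\mathcal P\varphi}.$$

This proves part 1. By Markov's inequality, it also yields

$$\Big\|\sum_X\varphi\Big\|_{L^4}\le C(N\,\mathcal P\varphi+1). \tag{3}$$

For part 2, assume $\|v\|=1$ and let $\varphi$ be a coordinate of $Q(v;\cdot)$. Then

$$\sum_X\varphi-N\mathcal P\varphi=\sum_{l<J}2^{-l}\Big(\sum_{X_l}\varphi-\frac12\sum_{X_{l+1}}\varphi\Big)+\frac N{W^2}\Big(\sum_{X_J}\varphi-W^2\mathcal P\varphi\Big).$$

Given $X_{l+1}$, the $l$-th bracket is subgaussian by Lemma 1(2). Applying (3) to $\chi^2/(4B^2)$ on $X_{l+1}$ bounds its unconditional $L^8$ norm by $C(2^lN)^{(1-\alpha)/2}$. The last term has $L^8$ norm at most $CN/W\le C$, by independence. Sum the geometric series, and then sum over coordinates. ∎

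### A.3 One window

Condition on the starting point $y$ of a window, and denote its iterates by $x^0=y,x^1,\dots,x^{nW}$.

**Lemma 3.** For a suitable $C_1=C_1(d,B,\Lambda)$, the quantity $\mathcal E=\max_k\|x^k-y+\gamma k\nabla f(y)\|$ satisfies

$$\mathbb E\,\mathcal E^2\le\frac{\tau^2}2\|\nabla f(y)\|^2+\tau^2\rho_WG(y)^2.$$

*Proof.* Put $g_m^i=\nabla f_m^i(y)$ and $H^2=\sum_{m,i}\|g_m^i\|^2=MnG(y)^2$. If $H=0$, the iterates do not move, so assume $H>0$.

Let $z^k$ be the path obtained from (1) with the same seeds and permutations, but with every gradient frozen at $g_m^i$. Define

$$e^k=z^k-y+\gamma k\nabla f(y),\qquad E=\max_k\|e^k\|,\qquad F=\max_k\|x^k-z^k\|.$$

Then $\mathcal E\le E+F$.

**Step 1: the frozen path.** At the end of an epoch,

$$e^{nt}=-\frac\gamma M\sum_{s<t}\sum_{m,i}\big(Q(g_m^i;\xi_{s,m}^i)-g_m^i\big).$$

For each $(m,i)$, an aligned dyadic block of $N$ epochs corresponds to a node. Different pairs $(m,i)$ contribute independent centered terms. By Lemma 2(2) and the Marcinkiewicz–Zygmund inequality, the sum over such a block and all $(m,i)$ has $L^8$ norm at most $CHN^{(1-\alpha)/2}$.

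Every prefix is a union of at most one block of each size, and there are $W/N$ blocks of size $N$. Since $(1-\alpha)/2\ge1/4$,

$$\Big\|\max_t\|e^{nt}\|\Big\|_{L^8}\le\frac{C\gamma H}M\sum_{N=1,2,4,\dots,W}\Big(\frac WN\Big)^{1/8}N^{(1-\alpha)/2}\le\frac{C\gamma H}MW^{(1-\alpha)/2}.$$

Now fix an epoch $t$ and condition on the seeds. Put $w_m^i=Q(g_m^i;\xi_{t,m}^i)$ and $\bar w_m=\frac1n\sum_iw_m^i$. Then

$$e^{nt+j}=\Big(1-\frac jn\Big)e^{nt}+\frac jn\,e^{n(t+1)}-\frac\gamma MS_j,\qquad S_j=\sum_m\sum_{l<j}\big(w_m^{\pi_{t,m}^l}-\bar w_m\big).$$

The process $S_j/(n-j)$, $j<n$, is a martingale, and $(S_{n-j})_j$ has the law of $(-S_j)_j$. Doob's inequality therefore gives

$$\big\|\max_j\|S_j\|\big\|_{L^8}\le C\|S_{\lfloor n/2\rfloor}\|_{L^8}.$$

The expectation of a continuous convex function of a sample sum does not decrease when sampling without replacement is replaced by sampling with replacement [20, Theorem 4]. Apply this to each coordinate, one worker at a time, and then use Rosenthal's inequality. Since $\sum_{m,i}\|w_m^i\|^2\le B^2H^2$, we get $\|S_{\lfloor n/2\rfloor}\|_{L^8}\le CH$.

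Maximizing over the $W$ epochs costs a factor $W^{1/8}$. Altogether,

$$\|E\|_{L^2}\le\frac{C\gamma H}MW^{(1-\alpha)/2}. \tag{4}$$

**Step 2: oscillations at all radii.** Define

$$\Omega(r)=\sum_{t,m,i}\operatorname{osc}(g_m^i,r;\xi_{t,m}^i),\qquad h=2BH,\qquad\Gamma=MnW\Lambda.$$

By homogeneity and Assumption 1(a), each summand has mean at most $\Lambda r$. This also holds when $g_m^i=0$, because $\Lambda\ge B$.

Each summand is at most $h+Br$. Let $\Omega'$ be the sum with each summand truncated at $h$, so that $\Omega(r)\le\Omega'(r)+\Gamma r$. Lemma 2(1) and independence across $(m,i)$ give

$$\mathbb E\,e^{\Omega'(r)/(4h)}\le e^{\Gamma r/h}.$$

Put $r_l=lh/\Gamma$ and $Z=\sup_{l\ge1}\big(\Omega'(r_l)/(4h)-2l\big)_+$. A union bound gives

$$\mathbb P(Z>s)\le\sum_{l\ge1}e^{-l-s}\le e^{-s}\qquad(s\ge0).$$

Since $\Omega'$ is nondecreasing, rounding $r$ up to the next $r_l$ shows that

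$$\Omega(r)\le9\Gamma r+4h(2+Z)\qquad\text{simultaneously for all }r\ge0. \tag{5}$$

**Step 3: the true path.** Every iterate satisfies $\|x^k-y\|\le F+E+\tau\|\nabla f(y)\|$. By smoothness, every gradient is within $L$ times this distance of its frozen value. Comparing the two recursions term by term gives

$$F\le\frac\gamma M\,\Omega\big(L(F+E+\tau\|\nabla f(y)\|)\big).$$

The radius here depends on the seeds, which (5) allows. Since $9\gamma\Gamma L/M=9\tau\Lambda L=1/3$ and $F$ is finite, rearranging yields

$$F\le\frac\tau2\|\nabla f(y)\|+\frac E2+\frac{12B\gamma H}M(2+Z).$$

Finally use $\mathcal E\le E+F$, the inequality $(a+b)^2\le2a^2+2b^2$, the bound (4), and the identity $(\gamma H/M)^2=\tau^2G(y)^2/(MnW^2)$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Write $\delta(x)=f(x)-f(x_\star)$, and let $y^+=x^{nW}=y-\tau\nabla f(y)+\eta$, where $\|\eta\|\le\mathcal E$. Since $\tau\le1/L$,

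$$f(y^+)\le f(y)+\langle\nabla f(y),y^+-y\rangle+\frac{\|y^+-y\|^2}{2\tau}=f(y)-\frac\tau2\|\nabla f(y)\|^2+\frac{\|\eta\|^2}{2\tau}.$$

Assumption 2 implies $G(y)^2\le2G_\star^2+4L\delta(y)$ and $\|\nabla f(y)\|^2\ge2\mu\delta(y)$. With Lemma 3 and $\rho_W\le1/(8\kappa)$, we obtain

$$\mathbb E\,\delta(y^+)\le\Big(1-\frac{\tau\mu}4\Big)\delta(y)+\tau\rho_WG_\star^2. \tag{6}$$

A gradient step of length at most $1/L$ does not increase the distance to $x_\star$. Hence $\|x^k-x_\star\|\le\|y-x_\star\|+\mathcal E$, and

$$\mathbb E\|x^k-x_\star\|^2\le3\|y-x_\star\|^2+2\tau^2\rho_WG(y)^2\le\frac{7\delta(y)}\mu+\frac{4\rho_WG_\star^2}{\mu^2}. \tag{7}$$

Iterating (6) bounds the expected gap at the start of window $k$ by $(1-\tau\mu/4)^k\Delta_0+4\rho_WG_\star^2/\mu$. Substitution into (7) proves Theorem 1.

For the corollary, let $\Delta_\ell$ be the expected gap at the start of the windows of length $W_\ell=2^\ell W_0$. Since $(1-\tau\mu/4)^A\le1/16$,

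$$\Delta_{\ell+1}\le\frac{\Delta_\ell}{16}+\frac{4\rho_{W_\ell}G_\star^2}\mu.$$

As $\rho_{W_\ell}\le4\rho_{W_{\ell+1}}$, induction gives $\Delta_\ell\le16^{-\ell}\Delta_0+32\rho_{W_\ell}G_\star^2/\mu$.

If epoch $T$ belongs to a window of length $W_\ell$, then $T<2AW_\ell$. Thus $2^{-\ell}<2T_0/T$ and $W_\ell>T/(2A)$, where $A\le C\kappa$. Apply (6) and (7) within these windows. ∎

## Appendix B. Missing Proofs for the Lower Bounds

### B.1 Reduction to a static problem

For a standard Gaussian vector $g$, define

$$U(N)=\frac1d\inf_{\xi_1,\dots,\xi_N}\ \inf_{\mathcal A\ \mathrm{affine}}\ \mathbb E_g\Big\|\sum_{t=1}^NQ(g;\xi_t)-\mathcal A(g)\Big\|^2.$$

This measures how close a sum of $N$ copies of the compressor can come to an affine map. We use three linear losses in the next lemma because two opposite gradients can cancel their compression errors by sharing a seed.

**Lemma 4.** For every schedule, every nonincreasing stepsize sequence, and all $t_0\ge0$ and $N\ge1$,

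$$\max_{t_0\le t<t_0+N}\operatorname{Err}_t\ge\frac34\cdot\frac{Mn\,G^2\,U(N)}{\big(2M/\gamma_{t_0+N-1}+4Mn\mu BN\big)^2}.$$

*Proof.* Denote the left side by $e^2$, and the expression in parentheses by $\Gamma$.

Fix three distinct pairs $(m,i)$, and write $\xi_t^{(1)},\xi_t^{(2)},\xi_t^{(3)}$ for their seeds. Give them the losses $\langle g_r,x\rangle$, where

$$g_1+g_2+g_3=0,\qquad\sum_r\|g_r\|^2=MnG^2.$$

Let all other losses be $2\mu\|x\|^2$. Since $Mn\ge4$ and $L\ge4\mu$, Assumption 2 holds. Moreover $x_\star=0$ and $G_\star=G$. Start from any point of norm at most $D$.

Put $F_r(g)=\sum_{t=t_0}^{t_0+N-1}Q(g;\xi_t^{(r)})$. Summing (1) gives

$$\sum_{r=1}^3F_r(g_r)=\sum_{t=t_0}^{t_0+N-1}\frac M{\gamma_t}(x_t-x_{t+1})-V,$$

where $V$ is the sum of the messages of the quadratic losses. Each of these messages has $L^2$ norm at most $4\mu Be$, so $\|V\|_{L^2}\le4Mn\mu BNe$. Since $1/\gamma_t$ is nondecreasing, summation by parts bounds the $L^2$ norm of the other term by $2Me/\gamma_{t_0+N-1}$.

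The schedule does not depend on the $g_r$, and $Q$ is homogeneous. Consequently, every triple with zero sum satisfies

$$\mathbb E\Big\|\sum_rF_r(g_r)\Big\|^2\le\frac{\Gamma^2e^2}{MnG^2}\sum_r\|g_r\|^2. \tag{8}$$

Now let $g_r=\sqrt{3/2}\,(h_r-\bar h)$, where $h_1,h_2,h_3$ are independent standard Gaussian vectors with average $\bar h$, independent of the seeds. The $g_r$ sum to zero. Each is standard Gaussian, and their cross-covariances are $-I/2$.

Fix the seeds and expand each $F_r$ in orthonormal Hermite polynomials. Distinct multi-indices are orthogonal, also across different $r$. For a multi-index of degree $k$, the $3\times3$ Gram matrix has diagonal entries $1$ and off-diagonal entries $(-1/2)^k$. Its eigenvalues are

$$1+2(-1/2)^k\qquad\text{and}\qquad1-(-1/2)^k.$$

They are nonnegative, and at least $3/4$ for $k\ge2$. The components of degree at most one are exactly the affine maps. Hence

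$$\mathbb E_g\Big\|\sum_rF_r(g_r)\Big\|^2\ge\frac34\cdot3d\,U(N)$$

for every realization of the seeds. Average (8) over the Gaussian triple and use $\mathbb E\sum_r\|g_r\|^2=3d$. ∎

Under (2), the choices $N=\lfloor T/2\rfloor$ and $t_0=T-N$ give $\Gamma\le10Mn\mu BT$. Therefore

$$\max_{T/2\le t\le T}\operatorname{Err}_t\ge\frac3{400}\cdot\frac{G^2\,U(\lfloor T/2\rfloor)}{Mn\mu^2B^2T^2}. \tag{9}$$

### B.2 Sums of rotated quantizers

Let $P_\ell$ be the Gegenbauer polynomial for $S^{d-1}$, normalized by $P_\ell(1)=1$. We use the standard facts that $|P_\ell|\le1$ on $[-1,1]$, that $P_\ell(\langle u,u'\rangle)$ is a positive semidefinite kernel, and that every such continuous zonal kernel has nonnegative Gegenbauer coefficients.

By the Funk–Hecke formula, for unit vectors $u,u'$,

$$\mathbb E_\theta\big[\psi(\sqrt d\langle\theta,u\rangle)\,\psi(\sqrt d\langle\theta,u'\rangle)\big]=\sum_{\ell\text{ odd}}b_\ell P_\ell(\langle u,u'\rangle),\qquad b_\ell\ge0.$$

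Given $N$ orthogonal matrices, list their $J=Nd$ rows as $u_1,\dots,u_J$, and put $s_{ij}=\langle u_i,u_j\rangle$. With $\theta=g/\|g\|$, the sum of their compressors is

$$\frac{\lambda_\psi\|g\|}{\sqrt d}\sum_j\psi(\sqrt d\langle\theta,u_j\rangle)\,u_j.$$

Expand each coordinate in spherical harmonics of $\theta$. The component of degree one is linear in $g$, and the higher components are orthogonal to all affine maps. Since $\|g\|$ is independent of $\theta$ and $\mathbb E\|g\|^2=d$,

$$U(N)=\inf\ \frac{\lambda_\psi^2}d\sum_{\ell\ge3\text{ odd}}b_\ell\sum_{i,j}s_{ij}P_\ell(s_{ij}), \tag{10}$$

where the infimum is over the $N$ matrices. Each inner sum is nonnegative by the Schur product theorem.

**Lemma 5.** For $\psi=\operatorname{sign}$ and an absolute constant $c>0$,

$$U(N)\ge\frac{cN^{1-\alpha}}{\sqrt{\min\{d,\log(dN)\}}}.$$

*Proof.* Here $\lambda_\psi\ge1$, and the kernel is

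$$\frac2\pi\arcsin s=\sum_{l\ge1}a_ls^{2l-1},\qquad a_l\ge c\,l^{-3/2},\qquad\sum_la_l=1.$$

Let $m_l=\mathbb E\theta_1^{2l}$. The degree-one Gegenbauer component of $s^{2l-1}$ is $d\,m_ls$. Thus the expression in (10) is at least

$$\frac1d\sum_{l\ge1}a_l\sum_{i,j}s_{ij}\big(s_{ij}^{2l-1}-d\,m_ls_{ij}\big).$$

Removing a Gegenbauer component preserves positive semidefiniteness, so each inner sum is nonnegative. Keeping only the diagonal of $\sum_{i,j}s_{ij}^{2l}$ shows that it is also at least $J-J^2d\,m_l$.

Moreover,

$$m_l=\prod_{j<l}\frac{2j+1}{2j+d}\le\exp\Big(-\sum_{j<l}\frac{d-1}{2j+d}\Big)\le\Big(1+\frac{2l}d\Big)^{-(d-1)/2}.$$

So the inner sum is at least $J/2$ for all $l\ge l_0:=\big\lceil\frac d2\big((2Jd)^{2\alpha}-1\big)\big\rceil$.

Using $e^x-1\le e^x\min\{1,x\}$ and the boundedness of $(2d^2)^{2\alpha}$, we get

$$l_0\le CN^{2\alpha}\min\{d,\log(dN)\}$$

with $C$ absolute. Finally, $\sum_{l\ge l_0}a_l\ge c/\sqrt{l_0}$ and $J/d=N$. ∎

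**Lemma 6.** For each $\psi$ there are $c,d_0>0$ such that $U(N)\ge cN/\sqrt{\log(dN)}$ whenever $d\ge d_0$ and $N\le e^{cd}$.

*Proof.* Constants in this proof depend only on $\psi$, and $d$ is large. We use Laplace's formula

$$P_\ell(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,Y\big)^\ell, \tag{11}$$

where $Y$ is one coordinate of a uniform point on $S^{d-2}$.

**Step 1: the inner sums in (10).** The zeros of $P_\ell$ are the eigenvalues of a Jacobi matrix with zero diagonal and squared off-diagonal entries

$$\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\le\frac jd,\qquad1\le j<\ell.$$

For odd $\ell$ with $3\le\ell\le d/100$, all zeros therefore lie in $[-1/5,1/5]$, and $sP_\ell(s)>0$ outside this interval.

Inside the interval, (11), Minkowski's inequality and $\|Y\|_{L^\ell}^2\le(2\ell-1)/(d-1)\le1/50$ give

$$|P_\ell(s)|\le\Big(\frac1{25}+\frac1{50}\Big)^{\ell/2}\le2^{-\ell}.$$

Put $\ell_0=\lceil\log_2(2J)\rceil$. For odd $\ell\in[\ell_0,d/100]$ we conclude that

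$$\sum_{i,j}s_{ij}P_\ell(s_{ij})\ge J-J^22^{-\ell}\ge J/2. \tag{12}$$

**Step 2: the coefficients.** Set $b_\ell=0$ for even $\ell$. Let $(X,Z)=\sqrt d(\theta_1,\theta_2)$ and $X'=X\cos t+Z\sin t$, where $\cos t=1-\varepsilon$ and $0<\varepsilon\le1$. Define

$$\nu(\varepsilon)=\sum_\ell b_\ell\big(1-P_\ell(1-\varepsilon)\big)=\frac12\,\mathbb E\big(\psi(X)-\psi(X')\big)^2.$$

The density of $(X,Z)$ is proportional to $(1-(x^2+z^2)/d)_+^{(d-4)/2}$. Uniformly in large $d$, it is at most $Ce^{-(x^2+z^2)/4}$ and is bounded below on any fixed compact set.

The upper bound shows that a given jump of $\psi$ lies between $X$ and $X'$ with probability $O(t)$. Conversely, if $a$ is a jump and $t$ is small, the event $\{1\le Z\le2,\ a-t/2<X<a\}$ forces $X<a<X'$ and has probability at least $ct$. As $\psi$ is monotone and $t\asymp\sqrt\varepsilon$,

$$\nu(\varepsilon)\le C\sqrt\varepsilon\quad(\varepsilon\le1),\qquad\qquad\nu(\varepsilon)\ge c\sqrt\varepsilon\quad(\varepsilon\le\varepsilon_0).$$

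For $\ell\ge m\ge1$, formula (11) and $\mathbb P(Y^2\le1/2)\ge1/2$ give $|P_\ell(1-1/m)|\le\frac12+\frac12e^{-1/4}$. Hence

$$\sum_{\ell\ge m}b_\ell\le C\nu(1/m)\le\frac C{\sqrt m},\qquad\text{and so}\qquad\sum_{\ell<\ell_0}\ell\,b_\ell\le C\sqrt{\ell_0}.$$

For $\ell\le d$, we also have

$$1-P_\ell(1-\varepsilon)\le\varepsilon P_\ell'(1)=\varepsilon\,\frac{\ell(\ell+d-2)}{d-1}\le2\varepsilon\ell.$$

Let $K\ge1$ satisfy $K\ell_0\le d/100$. Take $\varepsilon=\delta/\ell_0$ with $\delta\le\varepsilon_0$, and split the series for $\nu$ at $\ell_0$ and $K\ell_0$. This yields

$$\frac{c\sqrt\delta}{\sqrt{\ell_0}}\le\frac{C\delta}{\sqrt{\ell_0}}+2\sum_{\ell_0\le\ell\le K\ell_0}b_\ell+\frac C{\sqrt{K\ell_0}}.$$

Choose $\delta$ small and then $K$ large, both depending only on $\psi$. The middle sum is then at least $c/\sqrt{\ell_0}$. The requirement $K\ell_0\le d/100$ holds when $N\le e^{cd}$, for $c$ small and $d$ large. Combine this bound with (10), (12) and $\lambda_\psi\ge1/\|\psi\|_\infty$. ∎

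### B.3 Proofs of Theorems 2 and 3 and Corollary 2

Theorem 2(1) follows from (9), Lemma 5 and $B\le\sqrt{\pi/2}$. Theorem 3 follows from (9) and Lemma 6, since $\lambda_\psi$, and hence $B$, is bounded uniformly in large $d$.

For Theorem 2(4), take $N=\lfloor1/(Bn\mu\gamma)\rfloor$ in Lemma 4. For every $t_0$, it gives

$$\max_{t_0\le t<t_0+N}\operatorname{Err}_t\ge\frac{n\gamma^2G^2\,U(N)}{48M}.$$

Now apply Lemma 5.

For parts 2 and 3, consider the noiseless problem in which every loss is $\frac\lambda2\|x\|^2$, with $\lambda\in[\mu,2\mu]$ and $\|x_0\|=D$. Every round satisfies

$$\|x_t^{j+1}\|\ge(1-2\mu B\gamma_t)\|x_t^j\|.$$

If the stepsize is constant and (2) fails, then $\|x_T\|\ge(1-\frac1{2nT})^{nT}D\ge D/2$. This proves part 2.

If (2) holds for infinitely many $T$, then part 3 follows from part 1. Otherwise there is $t_1\ge2$ such that, for all $t\ge t_1$,

$$\|x_{t+1}\|^2\ge\Big(1-\frac1{2t}\Big)^2\|x_t\|^2\ge\Big(1-\frac1t\Big)\|x_t\|^2.$$

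It remains to choose $\lambda$ with $\mathbb E\|x_{t_1}\|^2>0$. A round can send $x\ne0$ to zero only if

$$\gamma_t\lambda\Big\|\frac1M\sum_mQ(x;\xi_m)\Big\|=\|x\|,$$

where $\xi_m$ are the seeds of that round. For fixed seeds, the ratio $\|\sum_mQ(x;\xi_m)\|/\|x\|$ takes finitely many values as $x$ varies. So, for each realization of the seeds and permutations, only finitely many $\lambda$ lead to $x_{t_1}=0$. By Fubini's theorem, some $\lambda\in[\mu,2\mu]$ has $x_{t_1}\ne0$ almost surely. Then $\operatorname{Err}_t\ge c'/t$ for some $c'>0$ and all large $t$, and the limit superior in part 3 is infinite.

For the upper bound in Corollary 2, run step 1 of Algorithm 1 independently for each worker, sample and block. Lemmas 1 and 2 apply in dimension $k$. In Lemma 3, index the frozen vectors by these triples. Their squared norms still sum to $H^2$, and the oscillation sum has $d/k$ times as many terms. The proof therefore holds with $\alpha=1/(k-1)$ and with $\Lambda$ replaced by $(d/k)\Lambda$.

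For the lower bound, place $x_0$ and all linear losses in the first block. The iterates stay in that block, so the proof of Theorem 2 applies in dimension $k$. ∎
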